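# Optimal price management with a diffusion wholesale price: band policies for small costs and free boundaries of positive measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a retailer whose final price has to follow a stochastic wholesale price, with a quadratic loss and a fixed cost $c$ for each adjustment. For a Brownian wholesale price, the optimal policy is known to be a band. We study uniformly elliptic diffusions whose coefficients are bounded together with all their derivatives, either on the line or reflected at a price floor. For every $c$, we prove that either the optimal policy is a band, or there are infinitely many wholesale levels at which no price is worth changing. On the line, the policy is a band for small $c$ under an explicit condition, which always holds if the volatility is constant. We then expand the thresholds to all orders in $c^{1/4}$. With a floor, the policy is never a band. If moreover the coefficients are constant for large prices, with nonzero drift, then for all but countably many $c$ the action region is nowhere dense and the free boundary has infinite area. The same happens without a floor for suitable smooth mean-reverting drifts.

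## 1 Introduction

The wholesale price of energy moves continuously, whereas every change of a retail tariff has a cost. Basei [4] formulated the retailer's decision as an impulse control problem and solved it for a Brownian wholesale price. The optimal policy is a band: the retailer waits until the spread leaves an interval, whose length is of order $c^{1/4}$, and then resets it. More realistic wholesale dynamics, mean-reverting ones in particular, are left open in [4]. In this paper, we ask whether the band survives.

We let the wholesale price $S$ be a diffusion with drift $\mu$ and volatility $\sigma$. Throughout, $\mu$ and $\sigma$ are bounded with all their derivatives, and $\inf\sigma>0$. The process lives on the line or is reflected at a floor. If $P$ is the piecewise-constant final price, net of the ideal margin, and $\tau_k$ are the intervention times, the problem is

$$V(s,p)=\inf\ \mathbb E_s\Big[\int_0^\infty e^{-\rho t}(S_t-P_t)^2dt+c\sum_k e^{-\rho\tau_k}\Big].\tag{1.1}$$

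The spread is no longer Markovian, so the problem is two-dimensional. It is also degenerate, since nothing diffuses in the variable $p$.

We first prove a dichotomy, valid for every $c>0$ (Theorem 4.4). Either the optimal policy is a band, or at some wholesale level two different new prices are equally good. At such a level the retailer waits, however wrong the current price is. One waiting level generates others, which spread over the whole state space. With a floor, the second alternative always holds.

We then consider small costs on the line (Theorem 5.1). Under the explicit condition (5.2), the optimal policy is exactly a band. After an intervention at the wholesale level $s$, the next one takes place at one of the levels

$$s\pm\big(6\sigma(s)^2c\big)^{1/4}+\frac{\mu(s)+3\sigma(s)\sigma'(s)}{10\,\sigma(s)}\sqrt{6c}+O(c^{3/4}),$$

and the expansion continues to all orders. The condition holds if $\rho$ is large. If $\sigma$ is constant, it holds for every drift in our class and every $\rho>0$.

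Finally, we describe how the band breaks down when the coefficients are constant for large prices, with nonzero drift (Theorem 6.1). For all but countably many $c$, a single waiting level forces the waiting levels to be dense. The action region then has empty interior but infinite area, and coincides with the free boundary. This occurs for a reflected Brownian motion with nonzero drift, and also for some smooth mean-reverting diffusions on the line (Proposition 6.4).

Exact band policies are classical for one-dimensional impulse problems, see Harrison et al. [15] and Dai and Yao [9]. For switching between two modes, see Bayraktar and Egami [5] and Xia and Yao [18]; problem (1.1) has a continuum of modes. The fourth-root law goes back to Barro [3] and Dixit [11]. Pricing models with mean-reverting shocks, such as that of Golosov and Lucas [13], are usually solved numerically. The closest rigorous results are due to Altarovici et al. [1] and Cai et al. [7, 8]. They identify the leading-order loss caused by small fixed costs, and strategies which are optimal at that order. They do not determine the exactly optimal policy.

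Several of our tools come from earlier work. That an agent waits when indifferent between two costly actions was shown by Décamps et al. [10] for a single investment decision. Lemma 4.1 is a variation-diminishing argument in the spirit of Karlin [16]. Lemma 5.5 is modelled on the persistence of normally hyperbolic invariant graphs, see Fenichel [12]. The appearance of dense gaps is reminiscent of the Frenkel–Kontorova model, see Aubry and Le Daeron [2]. To our knowledge, the dichotomy, the exact optimality of the band with state-dependent coefficients, and the free boundary of positive measure are new.

Section 2 sets up the model and Section 3 characterizes the value function. Section 4 proves the dichotomy, Section 5 treats small costs, and Section 6 treats the breakdown of the band. Section 7 lists what remains open.

## 2 Formulation of the problem

Let $I=\mathbb R$ (the model on the line) or $I=[0,\infty[$ (the model with a floor). Fix $\rho,c>0$ and $\mu,\sigma\in C_b^\infty(\mathbb R)$ with $\inf\sigma>0$. The wholesale price solves

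$$dS_t=\mu(S_t)dt+\sigma(S_t)dW_t+dK_t,\qquad S_0=s\in I,$$

where $W$ is a Brownian motion. On the line $K=0$; with a floor, $K$ is the reflection term at $0$. We write $L=\frac12\sigma^2\partial_s^2+\mu\partial_s$.

**Definition 2.1 (Controls and value function).** A control is a sequence $\{(\tau_k,p_k)\}_{k\ge1}$. The $\tau_k$ are stopping times of the filtration of $W$ increasing to $+\infty$, and $p_k$ is real and $\mathcal F_{\tau_k}$-measurable. The price $P_t$ equals $p$ before $\tau_1$ and $p_k$ on $[\tau_k,\tau_{k+1}[$. The value function $V$ is the infimum (1.1) over all controls.

We set

$$m(s)=\inf_pV(s,p),\qquad u(s,p)=m(s)+c-V(s,p)\in[0,c].$$

The continuation region is $\mathcal C=\{u>0\}$ and the action region is $\mathcal A=\{u=0\}$. Their sections at a fixed price $p$ are denoted by $\mathcal C_p,\mathcal A_p\subseteq I$.

**Definition 2.2 (Waiting levels and bands).** We call $p$ a *best price* at $s$ if $V(s,p)=m(s)$. The set $\Sigma$ of *waiting levels* consists of the interior points of $I$ with more than one best price. The optimal policy is a *band* if $\Sigma=\emptyset$ and every $\mathcal C_p$ is an interval.

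**Remark 2.3.** Near its maximum, the payoff in [4] is $y_v-\alpha(P-S-x_v)^2$. Shifting $P$ by $x_v$ and replacing $c$ by $c/\alpha$ gives the loss in (1.1). The truncation of that payoff is discussed in Remark 5.6.

Below, $C$ and $\kappa$ denote positive constants which may change from line to line.

## 3 Verification theorem

Let $\mathcal B$ be the set of nonnegative, bounded, uniformly continuous functions on $I$. For $\phi\in\mathcal B$, set

$$U_\phi(s,p)=\inf_\tau\mathbb E_s\Big[\int_0^\tau e^{-\rho t}(S_t-p)^2dt+e^{-\rho\tau}\big(\phi(S_\tau)+c\big)\Big],\qquad T\phi(s)=\inf_pU_\phi(s,p).$$

We have $0\le U_\phi\le\phi+c$, so only stopping times with expected running loss at most $\|\phi\|_\infty+c$ matter. These tend to $0$ in probability as $|s-p|\to\infty$, uniformly. Hence $U_\phi-\phi\to c$ uniformly as $|s-p|\to\infty$. On each strip $|s-p|\le R$, the function $U_\phi$ is uniformly continuous, by the usual $L^2$ estimates for $S$. Thus $U_\phi$ is uniformly continuous and $T\phi\in\mathcal B$.

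By the theory of optimal stopping [17, Section 2], the process

$$e^{-\rho t}U_\phi(S_t,p)+\int_0^te^{-\rho r}(S_r-p)^2dr\tag{3.1}$$

is a submartingale. It is a martingale until the first time at which $U_\phi(S_t,p)=\phi(S_t)+c$, and this time is optimal.

**Proposition 3.1 (Verification theorem).** *We have $m\in\mathcal B$, $m=Tm$ and $V=U_m$. For every $\phi\in\mathcal B$, $T^n\phi\to m$ uniformly. It is optimal to intervene whenever $(S,P)$ enters $\mathcal A$, moving to a best price.*

*Proof.* We use the concavity argument of Hanouzet and Joly [14]. The operator $T$ is monotone, concave and nonexpansive. Taking $p=s$ and $\tau=\infty$ gives $T\phi\le M$, with $M$ independent of $\phi$. By ellipticity,

$$T0\ge\inf_{s,p}\mathbb E_s\min\Big\{ce^{-\rho},\int_0^1e^{-\rho t}(S_t-p)^2dt\Big\}\ge\kappa .$$

If $\phi\ge(1-\theta)\psi$ with $\theta\in[0,1]$, it follows that

$$T\phi\ge(1-\theta)T\psi+\theta\,T0\ge\big(1-\theta(1-\kappa/M)\big)T\psi .$$

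Starting from $\theta=1$, we get $\|T^n\phi-T^n\psi\|_\infty\le M(1-\kappa/M)^n$ for all $\phi,\psi\in\mathcal B$ and $n\ge1$. So all the iterates converge to one fixed point $\tilde m$.

For all $s,p,q$ we have $U_{\tilde m}(s,p)\le c+U_{\tilde m}(s,q)$. Together with the submartingale property, this shows that $U_{\tilde m}$ is at most the cost of any control. Now intervene when $U_{\tilde m}=\tilde m+c$, moving to the smallest minimizer of $U_{\tilde m}(S_t,\cdot)$. By uniform continuity, $S$ travels at least a fixed distance between interventions, so this is a control. For it, all the inequalities are equalities. Hence $V=U_{\tilde m}$ and $m=\tilde m$. ∎

In the interior of $I$, the properties of (3.1) give

$$(L-\rho)V(y,p)\ge-(y-p)^2\ \text{ as distributions, with equality on }\mathcal C_p.\tag{3.2}$$

In particular, $V(\cdot,p)$ is locally semiconvex, and it is smooth on $\mathcal C_p$.

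## 4 Optimal price strategy

In this section $c>0$ is arbitrary. We first describe the decision taken at one intervention, then compare decisions at different wholesale levels, and finally prove the dichotomy.

### 4.1 Optimal plans

A *plan* at an interior point $s$ is a triple $(p,a,b)$ with $a<s<b<\infty$: post the price $p$ and keep it until the exit time $\tau$ of $S$ from $]a,b[$. We require $a\in I$, except that with a floor we also allow $a=-\infty$, regarded as an isolated value. Set

$$J(y)=\mathbb E_y\Big[\int_0^\tau e^{-\rho t}(S_t-p)^2dt+e^{-\rho\tau}\big(m(S_\tau)+c\big)\Big],\qquad w(y)=\mathbb E_y\int_0^\tau e^{-\rho t}(S_t-p)dt .$$

The plan is *optimal* if $J(s)=m(s)$. Its discounted exit probabilities are $\pi_-=\mathbb E_s[e^{-\rho\tau};S_\tau=a]$ and $\pi_+=\mathbb E_s[e^{-\rho\tau};S_\tau=b]$.

**Lemma 4.1.** *Let $(f,k,y_0)$ be either $(w,1,p)$ for some plan, or*

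$$f=u(\cdot,p_2)-u(\cdot,p_1),\qquad k=2(p_2-p_1)>0,\qquad y_0=(p_1+p_2)/2 .$$

*(i) Each component of $\{f>0\}$ meets $]y_0,\infty[$, and each component of $\{f<0\}$ meets $]-\infty,y_0[$. Hence $\{f<0\}$ lies to the left of $\{f>0\}$.*

*(ii) If $s$ is an interior zero of $f$ near which $(L-\rho)f=-k(y-y_0)$, then $f'(s)>0$.*

*Proof.* Consider the process $e^{-\rho t}f(S_t)+k\int_0^te^{-\rho r}(S_r-y_0)dr$. It is a submartingale while $f(S_t)>0$ and a supermartingale while $f(S_t)<0$. For $f=w$ this is clear. In the second case it follows from (3.1), because $\{f>0\}\subseteq\mathcal C_{p_2}$ and $\{f<0\}\subseteq\mathcal C_{p_1}$.

If a component of $\{f>0\}$ were contained in $]-\infty,y_0]$, stopping at its exit time would give $f\le0$ on it. The negative components are treated in the same way, and (i) follows.

For (ii), $f'(s)<0$ is excluded by (i). Suppose $f'(s)=0$. If $s\ge y_0$, the equation gives $f''(s)<0$, or $f''(s)=0>f'''(s)$, so a negative component starts at $s$. If $s<y_0$, then $f''(s)>0$ and a positive component ends at $s$. Both cases contradict (i). ∎

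**Lemma 4.2.** *There are constants $\delta,D>0$ with the following properties.*

*(i) Every component of every $\mathcal C_p$ has length at most $D$.*

*(ii) For an optimal plan at $s$, we have $w<0$ on $]a,s[\,\cap I$, $w>0$ on $]s,b[$, and $p\in\,]a,b[\,\cap I$. Moreover $w'(s)>0$, and $w'<0$ at the finite thresholds.*

*(iii) A plan is optimal at $s$ if and only if $p$ is a best price at $s$ and $]a,b[\,\cap I$ is the component of $\mathcal C_p$ containing $s$. In that case $s-a\ge\delta$ and $b-s\ge\delta$.*

*Proof.* (i) If $[y-1,y+1]\subseteq\mathcal C_p$, the martingale property gives

$$V(y,p)\ge\kappa\,(|y-p|-1)_+^2 .\tag{4.1}$$

Since $V$ is bounded, so is $|y-p|$.

(ii) Since $\partial_pJ=-2w$, optimality gives $w(s)=0$. By Lemma 4.1, $w'>0$ at every zero of $w$ in the interior of $]a,b[\,\cap I$. So $s$ is the only such zero and $w$ has the stated signs there. Lemma 4.1(i) then locates $p$. If $a=-\infty$, we get $p>0$, and $w'(0)=0$ by reflection. In this case $w(0)=0$ would give $w''(0)>0$, which is impossible, so $w(0)<0$. Similarly, $w'(b)=0$ would give $w''(b)<0$, and $w'(a)=0$ would give $w''(a)>0$. Both contradict the sign of $w$.

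(iii) Sufficiency follows from the martingale property. Conversely, let the plan be optimal. The submartingale property gives

$$m(s)\le V(s,p)\le J(s)-\mathbb E_s[e^{-\rho\tau}u(S_\tau,p)].$$

Thus $p$ is a best price and $u(\cdot,p)$ vanishes at the finite thresholds. Suppose that it also vanishes at some $y\in\,]a,b[\,\cap I$, necessarily different from $s$. Since $m(y)+c=V(y,p)\le J(y)$, moving the threshold on that side to $y$ gives another optimal plan. Its function $\tilde w$ vanishes at $s$. But $w(s)-\tilde w(s)$ is a positive multiple of $w(y)\ne0$, a contradiction. Finally, $\delta$ exists because $u$ is uniformly continuous and $u(s,p)=c$. ∎

We shall often use the following consequence. If $s_n$ converges to an interior point $s$, then optimal plans at $s_n$ have a convergent subsequence. Its limit is optimal at $s$, by the continuity of $J$ and $m$.

### 4.2 Monotonicity and waiting levels

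**Lemma 4.3.** *(i) The function $m$ is semiconcave. If $y\in\mathcal A_p$ is interior to $I$, then $m$ and $V(\cdot,p)$ are differentiable at $y$, with the same derivative.*

*(ii) The function $m$ is not differentiable at any point of $\Sigma$. Hence $\Sigma$ is countable and $\Sigma\times\mathbb R\subseteq\mathcal C$.*

*(iii) If $(p,a,b)$ is optimal at $s$, then $b\in\mathcal A_q$ for all $q\le p$. If $a$ is finite, then $a\in\mathcal A_q$ for all $q\ge p$.*

*(iv) Let $(p_i,a_i,b_i)$ be optimal at $s_i$, for $i=1,2$. If $p_1=p_2$, then $s_1=s_2$ and the plans coincide. If $p_1<p_2$, then $s_1\le s_2$, $a_1\le a_2$ and $b_1<b_2$; on the line, also $a_1<a_2$.*

*Proof.* (i) If $p$ is a best price at $s$, then $V(\cdot,p)$ touches $m$ from above at $s$. By (3.2) and Lemma 4.2, its second derivative near $s$ is bounded independently of $s$. So $m$ is semiconcave. At $y\in\mathcal A_p$, the locally semiconvex function $V(\cdot,p)$ touches $m+c$ from below, so both are differentiable there with the same derivative.

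(ii) If $p_1<p_2$ are best prices at $s$, then $V(\cdot,p_1)$ and $V(\cdot,p_2)$ both touch $m$ from above at $s$. Their slopes differ, by Lemma 4.1(ii). The other claims follow from (i).

(iii) Let $q<p$ and $f=u(\cdot,p)-u(\cdot,q)$. Either $f(s)>0$, or $q$ is also a best price and $f'(s)>0$. In both cases $f>0$ immediately to the right of $s$, so $f\ge0$ on $[s,\infty[$ by Lemma 4.1(i). Hence $u(b,q)\le u(b,p)=0$. The argument for $a$ is symmetric.

(iv) If $p_1=p_2$, both components contain this price, so they coincide. Then $s_1=s_2$ is the only interior zero of $w$.

Let $p_1<p_2$ and $f=u(\cdot,p_2)-u(\cdot,p_1)$. As in (iii), $f>0$ just to the right of $s_2$ and $f<0$ just to the left of $s_1$. Hence $s_1\le s_2$, and (iii) gives $a_1\le a_2$ and $b_1\le b_2$. Suppose $b_1=b_2=b$. Then $f(b)=f'(b)=0$ by (i), and the equation gives $f''(b^-)<0$ because $b>p_2$. This contradicts $f\ge0$ on $[s_2,\infty[$. On the line, the same argument applies to $a$. ∎

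### 4.3 Bands and combs

**Theorem 4.4.** *For every $c>0$, exactly one of the following cases holds.*

- **Band case.** *$I=\mathbb R$ and the optimal plan $(p^*(s),a(s),b(s))$ is unique for every $s$. The maps $p^*,a,b$ are increasing homeomorphisms of $\mathbb R$, and $\mathcal C_{p^*(s)}=\,]a(s),b(s)[$.*
- **Comb case.** *$\Sigma$ meets every closed interval of length $D$ contained in $I$, and every $\mathcal C_p$ has infinitely many components.*

*In particular, with a floor the optimal policy is never a band.*

*Proof.* We use a connectedness argument. Suppose that the optimal plans are split into two nonempty classes, each closed under limits. Since the interior of $I$ is connected, some point $s$ carries a plan of each class. By Lemma 4.2(iii), these plans have different prices, so $s\in\Sigma$.

*Step 1: a floor creates a waiting level.* Split the optimal plans according to whether $a=-\infty$ or $a\ge0$. The first class contains the plans at $s<\delta$, and the second those at $s>D$. Hence $\Sigma\ne\emptyset$.

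*Step 2: the case $\Sigma=\emptyset$.* By Step 1, $I=\mathbb R$. The optimal plan is unique, hence continuous in $s$. The three maps are strictly increasing and stay within $D$ of the identity, so they are homeomorphisms. If $y\ge b(s)$, then $y=b(s_2)$ with $s_2\ge s$, and $y\in\mathcal A_{p^*(s)}$ by Lemma 4.3(iii). The case $y\le a(s)$ is symmetric.

*Step 3: waiting levels propagate.* Let $y\in\Sigma$. By Lemma 4.3(ii), $y$ is not a threshold of any optimal plan. The classes $\{a<y\}$ and $\{a>y\}$ are therefore closed and exhaustive, and both are nonempty. We obtain

$$s_+\in\Sigma\cap[y+\delta,y+D],\ \text{ with optimal lower thresholds on both sides of }y.\tag{4.2}$$

If $y-D$ is interior to $I$, some optimal plan has $b<y$, and the same argument gives

$$s_-\in\Sigma\cap[y-D,y-\delta],\ \text{ with optimal upper thresholds on both sides of }y.\tag{4.3}$$

Iterating, we see that $\Sigma$ meets every closed interval of length $D$ in $I$. Finally, the components of $\mathcal C_p$ have bounded length and cover the unbounded set $\Sigma$. ∎

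**Remark 4.5.** In the comb case, the retailer still waits for one of two thresholds at most after each intervention. The other components of $\mathcal C_p$ matter only before the first intervention. What affects the later interventions is that the new price and the thresholds are discontinuous functions of the wholesale price.

## 5 Estimates for small intervention costs

In this section $I=\mathbb R$, and all constants are independent of $s$ and $c$. Define

$$H=(6\sigma^2)^{1/4},\qquad B=\frac{H^2(\mu+3\sigma\sigma')}{10\,\sigma^2},\qquad \chi=\frac{\sigma^{3/2}}{20}\Big(\frac{2\mu+\sigma\sigma'}{\sigma^{3/2}}\Big)'.\tag{5.1}$$

We shall see that $\chi$ is the rate at which two nearby sequences of intervention levels separate, in units of the local band width. The following condition says that discounting dominates this separation in mean square:

$$\text{there is }\omega\in C_b^3(\mathbb R)\text{ with }\ \inf\omega>0\ \text{ and }\ \sup\,(L+2\chi-\rho)\omega<0.\tag{5.2}$$

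**Theorem 5.1.** *Assume (5.2). There is $\bar c>0$ such that, for $c<\bar c$, the band case holds and $m\in C^{1,1}$. As $c\to0^+$, the functions $p^*,a,b,m$ have asymptotic expansions to all orders in $c^{1/4}$, uniformly in $s$. They begin with*

$$a(s)=s-Hc^{1/4}+Bc^{1/2}+O(c^{3/4}),\qquad b(s)=s+Hc^{1/4}+Bc^{1/2}+O(c^{3/4}),$$

$$p^*(s)=s+O(c^{1/2}),\qquad m(s)=\sqrt{2c/3}\;\mathbb E_s\int_0^\infty e^{-\rho t}\sigma(S_t)dt+O(c).$$

**Proposition 5.2.** *Condition (5.2) holds if $\rho>2\sup\chi$. If $\sigma$ is constant, it holds for every $\mu\in C_b^\infty$ and every $\rho>0$.*

*Proof.* In the first case take $\omega=1$. In the second, $2\chi=\mu'/5$. Let

$$F(s)=\rho\,\mathbb E_s\int_0^\infty e^{-\rho t}S_t\,dt=s+(\rho-L)^{-1}\mu(s).$$

Then $F'\in C_b^\infty$, and $\inf F'>0$ because $\partial_sS_t\ge e^{-\|\mu'\|_\infty t}$. Differentiating $(\rho-L)F=\rho s$ gives $LF'=(\rho-\mu')F'-\rho$. For $\omega=(F')^{1/5}$, concavity of the fifth root yields

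$$L\omega\le\frac{\omega}{5}\,\frac{LF'}{F'}\le\frac{\rho-\mu'}5\,\omega .$$

Hence $(L+2\chi-\rho)\omega\le-\frac45\rho\,\omega$. ∎

By Lemma 4.3 and Theorem 4.4, the band case holds as soon as $m$ is differentiable. A uniform approximation of $m$, however accurate, cannot show this. We therefore build a candidate and then control second derivatives along the iteration of $T$.

### 5.1 A candidate for the value function

Put $\varepsilon=c^{1/4}$ and write a plan at $s$ as $(s+\varepsilon q,s+\varepsilon\alpha,s+\varepsilon\beta)$, with $z=(q,\alpha,\beta)$. For a bounded function $\ell$, let $G(s,z)=g(0)$, where $g(\alpha)=g(\beta)=0$ and

$$\tfrac12\sigma^2(s+\varepsilon x)g''+\varepsilon\mu(s+\varepsilon x)g'-\varepsilon^2\rho g=(x-q)^2-\ell(s+\varepsilon x).\tag{5.3}$$

Suppose that $\phi\in\mathcal B\cap W^{2,\infty}$ and $\ell$ are related by

$$\rho(\phi+c)-L\phi=\varepsilon^2\ell .\tag{5.4}$$

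By Dynkin's formula, the cost of the plan with terminal value $\phi+c$ is $\phi(s)+c-\varepsilon^4G(s,z)$.

For $\varepsilon=0$ and $\ell=\ell_0:=H^2/3$, solving (5.3) gives

$$G_0(s,z)=\frac{|\alpha|\beta}{\sigma^2}\Big[\frac{H^2}3-\frac{|\alpha|\beta}6-\frac{(\alpha+\beta)^2}{18}-\Big(q-\frac{\alpha+\beta}3\Big)^2\Big].$$

In the coordinates $q$, $\alpha+\beta$, $|\alpha|\beta$, we see that $G_0$ has the unique maximizer $z_0(s)=(0,-H,H)$. The maximum equals $1$ and is nondegenerate. Fix a radius so small that, on the closed ball $\mathcal Z_s$ of that radius around $z_0(s)$, we have $\alpha\le-\kappa$, $\beta\ge\kappa$ and $D_z^2G_0\le-\kappa$ for all $s$.

**Lemma 5.3.** *Assume (5.4). If $\varepsilon$ and $\|\ell-\ell_0\|_\infty$ are small enough, then*

$$T\phi(s)=\phi(s)+c-\varepsilon^4\max_{\mathcal Z_s}G(s,\cdot),$$

*and the maximum is attained only in the interior of $\mathcal Z_s$. If $\phi=m$, every optimal plan at $s$ lies in $\mathcal Z_s$.*

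*Proof.* Set $u_\phi=\phi+c-U_\phi$, so that

$$u_\phi(y,p)=\sup_\tau\mathbb E_y\int_0^\tau e^{-\rho t}\big(\varepsilon^2\ell(S_t)-(S_t-p)^2\big)dt .$$

Let $x=(y-p)/\varepsilon$, $\theta=1/(6\sup\sigma^2)$ and $\hat u=\varepsilon^4\theta(R^2-x^2)_+^2$. Choose $R$ so that $2\theta R^2\inf\sigma^2>\sup\ell_0+2$. For $|x|<R$ and $\varepsilon$ small,

$$\varepsilon^{-2}(L-\rho)\hat u\le\theta\sigma^2(6x^2-2R^2)+C\varepsilon\le x^2-\ell .$$

For $|x|>R$ we have $(L-\rho)\hat u=0$ and $x^2-\ell\ge0$. Since $\hat u\ge0$ is $C^{1,1}$, it follows that $u_\phi\le\hat u$.

So, whenever $u_\phi(s,p)>0$, the optimal stopping time for $U_\phi(s,p)$ defines a plan with $|z|\le C$. On this bounded set, $G\to G_0$ uniformly as $\varepsilon$ and $\|\ell-\ell_0\|_\infty$ tend to $0$. The maximizers therefore tend to $z_0(s)$, uniformly in $s$. ∎

**Lemma 5.4.** *For every $N\ge3$ there is a polynomial $\bar\ell=\ell_0+\varepsilon^2\ell_1+\cdots$ in $\varepsilon^2$, with coefficients in $C_b^\infty$, whose function $\bar G$ satisfies*

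$$\Gamma(s):=\max_{\mathcal Z_s}\bar G(s,\cdot)=1+O(\varepsilon^N)\quad\text{in }C_b^2 .$$

*The maximizer $\bar z=(\bar q,\bar\alpha,\bar\beta)$ is smooth in $(s,\varepsilon)$ for small $\varepsilon$, with bounded derivatives, and $\bar q=O(\varepsilon)$. The thresholds $\bar y_-=s+\varepsilon\bar\alpha$ and $\bar y_+=s+\varepsilon\bar\beta$ satisfy*

$$\bar y_\pm=s\pm\varepsilon H+\varepsilon^2B+O(\varepsilon^3)\quad\text{in }C_b^1.\tag{5.5}$$

*Proof.* Equation (5.3) makes sense for small $\varepsilon$ of either sign, and depends smoothly on all the parameters. By the implicit function theorem, $\bar z$ and $\Gamma$ are smooth with bounded derivatives.

The substitution $(x,\varepsilon,q,\alpha,\beta)\mapsto(-x,-\varepsilon,-q,-\beta,-\alpha)$ preserves (5.3). Hence $\Gamma$ is even in $\varepsilon$, $\bar q$ is odd, and $\bar\alpha(\varepsilon)=-\bar\beta(-\varepsilon)$. Adding $\varepsilon^{2j}\ell_j$ to $\bar\ell$ changes $\Gamma$ by $\varepsilon^{2j}H^2\sigma^{-2}\ell_j+O(\varepsilon^{2j+1})$. We can therefore choose $\ell_1,\ell_2,\dots$ in turn so as to cancel the Taylor coefficients of $\Gamma-1$.

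For (5.5), it remains to compute $\bar\alpha+\bar\beta$. Let $g$ solve (5.3) at $\bar z$. The first-order conditions give $g'(\bar\alpha)=g'(\bar\beta)=0$, and the envelope theorem gives $g'(0)=\varepsilon\Gamma'=O(\varepsilon^N)$. Differentiating (5.3), we find, uniformly in $x$,

$$g^{(4)}=4\sigma^{-2}+O(\varepsilon),\qquad g^{(5)}=-8\varepsilon\sigma^{-4}(\mu+3\sigma\sigma')+O(\varepsilon^2).$$

Write $g=(x-\bar\alpha)^2(x-\bar\beta)^2r(x)$. By the mean value theorem for divided differences, $r(0)$ is a value of $g^{(4)}/24$ and $r'(0)$ is a value of $g^{(5)}/120$. Thus

$$O(\varepsilon^N)=\frac{g'(0)}{g(0)}=\frac{2(\bar\alpha+\bar\beta)}{|\bar\alpha|\bar\beta}-\frac{2\varepsilon(\mu+3\sigma\sigma')}{5\sigma^2}+O(\varepsilon^2).$$

This gives $\bar\alpha+\bar\beta=2\varepsilon B+O(\varepsilon^2)$, and (5.5) follows. ∎

Fix $N\ge12$. Our candidate is $\bar\phi=\varepsilon^2(\rho-L)^{-1}\bar\ell-c$. It belongs to $C_b^\infty$, satisfies (5.4) with $\ell=\bar\ell$, and is at least $\kappa\varepsilon^2$ for small $\varepsilon$.

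### 5.2 Optimality of the band

**Lemma 5.5.** *Assume (5.2). For small $\varepsilon$, the operator $T$ maps the set*

$$\mathcal K=\big\{\bar\phi+\psi:\ \psi\in C^2(\mathbb R),\ \ |\psi|\le\varepsilon^N,\ \ |\psi''|\le\varepsilon^5\omega/H^2\big\}$$

*into itself.*

*Proof.* Let $\phi=\bar\phi+\psi\in\mathcal K$. By interpolation,

$$\|\psi\|_{C^1}\le C\varepsilon^{(N+5)/2}\le C\varepsilon^8 .$$

The function $\ell$ in (5.4) is $\bar\ell+O(\varepsilon^3)$, so Lemma 5.3 applies. With $y_-=s+\varepsilon\alpha$ and $y_+=s+\varepsilon\beta$, we get

$$\tilde\psi:=T\phi-\bar\phi=\varepsilon^4+\min_{\mathcal Z_s}\Phi(s,\cdot),\qquad\Phi(s,z)=-\varepsilon^4\bar G(s,z)+\sum_\pm\pi_\pm(s,z)\psi(y_\pm).$$

The weights $\pi_\pm$ come from the homogeneous version of (5.3). So they are smooth in $(s,z)$, with derivatives bounded uniformly in $\varepsilon$, and $\pi_-+\pi_+\le1-\kappa\varepsilon^2$.

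*Step 1: the uniform bound.* We have

$$|\tilde\psi|\le\varepsilon^4|1-\Gamma|+(1-\kappa\varepsilon^2)\varepsilon^N\le\varepsilon^N .$$

*Step 2: the second derivative.* The terms containing $\psi$ contribute $O(\varepsilon^7)$ to $D_z^2\Phi$, so $D_z^2\Phi\ge\kappa\varepsilon^4$. The minimizer $z(s)$ is therefore unique and $C^1$, and $\tilde\psi\in C^2$. The first-order condition gives

$$|z(s)-\bar z(s)|\le C\varepsilon^{-4}\|\psi\|_{C^1}\le C\varepsilon^{(N-3)/2}\le C\varepsilon^4.\tag{5.6}$$

By the Schur complement formula, $\tilde\psi''(s)$ is the minimum over $v\in\mathbb R^3$ of the Hessian form of $\Phi$ at $(s,z(s))$, evaluated on $(1,v)$. Write $v=\bar z'(s)+\xi$, let $\xi_-,\xi_+$ be the last two components of $\xi$, and put $\bar\pi_\pm=\pi_\pm(s,\bar z)$. Since $\bar z$ maximizes $\bar G$, the Hessian form of $\bar G$ at $(s,\bar z)$ on $(1,v)$ equals $\Gamma''+D_z^2\bar G[\xi,\xi]$. By (5.6), the form to be minimized is

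$$-\varepsilon^4D_z^2\bar G[\xi,\xi]+\sum_\pm\bar\pi_\pm\,\psi''(y_\pm)\,(\bar y_\pm'+\varepsilon\xi_\pm)^2+O(\varepsilon^8)(1+|\xi|^2).$$

Its quadratic part is at least $\kappa\varepsilon^4|\xi|^2$ and its linear part is $O(\varepsilon^6)|\xi|$. Hence

$$\tilde\psi''(s)=\sum_\pm\bar\pi_\pm(\bar y_\pm')^2\psi''(y_\pm)+O(\varepsilon^8).\tag{5.7}$$

*Step 3: the weight.* By (5.5) and (5.1),

$$\bar y_\pm'\,\frac{H(s)}{H(\bar y_\pm)}=1+\varepsilon^2H\Big(\frac BH-\frac{H'}2\Big)'+O(\varepsilon^3)=1+\varepsilon^2\frac{H^2}{\sigma^2}\chi+O(\varepsilon^3).$$

By Dynkin's formula,

$$\sum_\pm\bar\pi_\pm\,\omega(\bar y_\pm)=\omega+\varepsilon^2\frac{H^2}{\sigma^2}(L-\rho)\omega+O(\varepsilon^3).$$

We insert these identities in (5.7), using $y_\pm-\bar y_\pm=O(\varepsilon^5)$:

$$|\tilde\psi''|\le\frac{\varepsilon^5}{H^2}\Big[\omega+\varepsilon^2\frac{H^2}{\sigma^2}(L+2\chi-\rho)\omega+C\varepsilon^3\Big].$$

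By (5.2), the bracket is at most $\omega$ for small $\varepsilon$. ∎

*Proof of Theorem 5.1.* The iterates $T^n\bar\phi$ remain in $\mathcal K$ and converge uniformly to $m$. Hence $\psi=m-\bar\phi$ is $C^{1,1}$ and satisfies the bounds defining $\mathcal K$ almost everywhere. By Lemma 4.3(ii), $\Sigma=\emptyset$, so the band case holds. The choice $N=12$ fixes $\bar c$.

By Lemma 5.3, the optimal plan at $s$ is an interior minimizer of $\Phi(s,\cdot)$, so it satisfies (5.6). Also $|m-\bar\phi|\le\varepsilon^N$. Since $N$ is arbitrary, the Taylor expansions of $\bar z$ and $\bar\phi$ in $\varepsilon$ give the expansions to all orders. The first terms come from Lemma 5.4 and $\ell_0=\sqrt{2/3}\,\sigma$. ∎

**Remark 5.6.** Theorem 5.1 also holds for any continuous loss which equals $(s-p)^2$ for small $|s-p|$ and is bounded below by a positive constant elsewhere. This covers the truncated payoff of [4]. Indeed, the band has width $O(c^{1/4})$, and outside it $(L-\rho)V=O(c^{1/2})$. For small $c$, (3.2) therefore remains true with the new loss. The verification argument in Proposition 3.1 gives the same value and the same optimal control.

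## 6 Breakdown of the band

We return to an arbitrary $c>0$, on the line or with a floor, and assume that

$$\mu\equiv\mu_0\ne0\quad\text{and}\quad\sigma\equiv\sigma_0\qquad\text{on some half-line }[s_0,\infty[.\tag{6.1}$$

**Theorem 6.1.** *Assume (6.1). There is a countable set $\mathcal E$, depending only on $(\mu_0,\sigma_0,\rho)$, with the following property. Let $c\notin\mathcal E$ and suppose that the comb case holds, as it always does with a floor. Then:*

*(i) the waiting levels are dense in $I$;*

*(ii) for every $p$, the closed set $\mathcal A_p$ is nowhere dense and has infinite Lebesgue measure;*

*(iii) the free boundary $\partial\mathcal C$ equals $\mathcal A$ and has infinite two-dimensional Lebesgue measure.*

The idea is that, far to the right, (4.2) and (4.3) act like two translations, which the drift makes incommensurable. This produces many waiting levels at infinity, and a derivative estimate brings them back.

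### 6.1 The problem with constant coefficients

**Lemma 6.2.** *On the line with constant coefficients $\mu_0\ne0$ and $\sigma_0$, the function $m$ is a constant $m_\infty$, and the only optimal plan at $s$ has the form $(s+p_\infty,s-h_-,s+h_+)$. The set $\mathcal E$ of costs for which $h_+/h_-$ is rational is countable.*

*Proof.* By translation invariance $m$ is constant, so $\Sigma=\emptyset$ and the first claim follows. Write $V(y,p)=v(y-p)$, $x_0=-p_\infty$ and $x_\pm=x_0\pm h_\pm$. On $[x_-,x_+]$ we have $(L-\rho)v=-x^2$, with

$$v(x_0)=m_\infty,\qquad v(x_\pm)=m_\infty+c,\qquad v'(x_0)=v'(x_\pm)=0.\tag{6.2}$$

The derivative solves $(L-\rho)v'=-2x$ and vanishes at $x_\pm$. So $v'(y-p)=2w(y)$, and Lemma 4.2(ii) gives

$$v''(x_0)>0,\qquad v''(x_\pm)<0,\tag{6.3}$$

with derivatives taken from inside the band.

We regard (6.2) as six analytic equations for $m_\infty,x_0,x_\pm$ and the two integration constants of $v$. Their Jacobian is invertible. Indeed, an element of its kernel gives a solution $\dot v$ of $(L-\rho)\dot v=0$ which takes the same value $\dot m$ at the three points. Then $\dot m=(\pi_-+\pi_+)\dot m$, so $\dot m=0$ and $\dot v=0$. By (6.3), the variations of the three points vanish too.

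Next, $V^{c_1}\le V^{c_2}\le(c_2/c_1)V^{c_1}$ for $c_1<c_2$. So $V$ is continuous in $c$ for the uniform norm, and $\delta,D$ can be chosen locally uniformly in $c$. By uniqueness, the optimal plan is continuous in $c$. By the implicit function theorem, it is analytic on $]0,\infty[$.

Finally, Theorem 5.1 gives $h_+/h_-=1+2Bc^{1/4}/H+O(c^{1/2})$, with $B\ne0$. A nonconstant analytic function takes rational values only on a countable set. ∎

### 6.2 Density of the waiting levels

Choose an optimal plan $(p(s),a(s),b(s))$ at each interior point $s$. By Lemma 4.3(iv), the three functions are nondecreasing and $b$ is strictly increasing.

**Lemma 6.3.** *Assume (6.1). As $s\to+\infty$, every optimal plan at $s$ equals*

$$(s+p_\infty,\ s-h_-,\ s+h_+)+O(e^{-\kappa s}).$$

*Moreover, $b'(s)\ge1-Ce^{-\kappa s}$ for almost every large $s$.*

*Proof.* Take $\delta,D$ valid both for our problem and for that of Lemma 6.2, and let $s_1=\max\{s_0,0\}+D+2$. Let $\gamma>0$ solve $\frac12\sigma_0^2\gamma^2-\mu_0\gamma=\rho$.

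*Step 1: a maximum principle.* Let $f$ be bounded on $[s_1-D,\infty[$, with $f\le M$ on $[s_1-D,s_1]$ for some $M\ge0$. Suppose that, at every $s\ge s_1$,

$$f(s)\le\pi_-f(a)+\pi_+f(b)$$

for a plan which is optimal in one of the two problems. Then $f(s)\le Me^{\gamma(s_1-s)}$. Indeed, the difference between the two sides satisfies the same inequality and is nonpositive on $[s_1-D,s_1]$, while $\pi_-+\pi_+\le1-\kappa$.

We apply this three times:

- to $m-m_\infty$, using the plan of Lemma 6.2;
- to $m_\infty-m$, using our optimal plan;
- to $m(s+t)+m(s-t)-2m(s)$ for $0<t\le1$, using our optimal plan at $s$ translated by $\pm t$. Here $M=Ct^2$, by semiconcavity.

We obtain

$$|m-m_\infty|\le Ce^{-\gamma s},\qquad m''\le Ce^{-\gamma s}\ \text{ as distributions}.\tag{6.4}$$

*Step 2: convergence of the plans.* Translate an optimal plan at $s$ to the origin. It lies in a fixed compact set of plans, and by (6.4) it is $Ce^{-\gamma s}$-optimal for the problem of Lemma 6.2. In that problem, the cost of a plan is real-analytic and has a unique minimizer. The Łojasiewicz inequality [6, Section 6] states that, on a compact set, a real-analytic function $f$ satisfies $|f|\ge\kappa\operatorname{dist}(\cdot,\{f=0\})^\theta$ for some $\theta>0$. The first claim follows.

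*Step 3: the thresholds move almost as fast as the price.* Let $s$ be a large point at which $p,a,b$ are differentiable, and write $\eta=Ce^{-\kappa s}$. Let $Y(\cdot,s)$ be the function $J$ of the chosen plan, extended beyond $[a(s),b(s)]$ as a solution of $(L-\rho)Y=-(y-p(s))^2$. It depends smoothly on $p,a,b,m(a),m(b)$. Since $m$ is differentiable at the thresholds, $Y$ and $Y_y$ are differentiable in the second variable at $s$. By Lemma 4.3(i),

$$Y(b(s),s)=m(b(s))+c,\qquad Y_y(b(s),s)=m'(b(s)),$$

and likewise at $a(s)$.

Differentiating the first identity shows that $Y_s$ vanishes at both thresholds. Since $(L-\rho)Y_s=2(y-p)p'$, we get $Y_s=-2p'w$. Differentiating the second identity and using (6.4) gives

$$Y_{yy}(b)\,b'-2w'(b)\,p'\le\eta\,b' .$$

By Step 2 and (6.4), both $Y_{yy}(b)$ and $2w'(b)$ equal $v''(x_+)+O(\eta)$, and $v''(x_+)<0$. Hence $b'\ge(1-C\eta)p'$. In the same way, $a'\ge(1-C\eta)p'$.

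*Step 4: the price moves almost as fast as $s$.* Let $\Psi(s,p,a,b)=w(s)$, which vanishes on optimal plans. By Lemma 4.2(ii), the derivatives

$$\Psi_s=w'(s),\qquad\Psi_a=-\pi_-w'(a),\qquad\Psi_b=-\pi_+w'(b)$$

are positive, and by Step 2 they have positive limits. Translation invariance gives $\Psi_p=-(\Psi_s+\Psi_a+\Psi_b)$. Differentiating $\Psi=0$, we get

$$\Psi_s\,(p'-1)=\Psi_a(a'-p')+\Psi_b(b'-p')\ge-C\eta\,p' .$$

Thus $p'\ge1-C\eta$, and Step 3 gives $b'\ge1-C\eta$. ∎

*Proof of Theorem 6.1.* Let $\mathcal E$ be as in Lemma 6.2.

(i) We first show that the gaps of $\Sigma$ shrink to zero at $+\infty$. For large $y\in\Sigma$, Lemma 6.3 shows that the points in (4.2) and (4.3) satisfy

$$s_+=y+h_-+o(1),\qquad s_-=y-h_++o(1).$$

So, for fixed integers $j,k\ge0$, the distance from $y+jh_--kh_+$ to $\Sigma$ tends to $0$ as $y\to+\infty$ in $\Sigma$. Let $\eta>0$. Since $h_+/h_-$ is irrational, finitely many of the numbers $jh_--kh_+$ are $\eta$-dense in $[0,D]$. As $\Sigma$ meets every closed interval of length $D$, every sufficiently large point is within $2\eta$ of $\Sigma$.

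Now suppose that a bounded nonempty open interval $I_0\subseteq I$ misses $\Sigma$. On $I_0$ the optimal plan is unique, so $b$ is continuous and strictly increasing there. Then $I_1=b(I_0)$ is an open interval. It consists of thresholds, so it also misses $\Sigma$. Inductively, the intervals $I_{n+1}=b(I_n)$ miss $\Sigma$, and $\inf I_n\ge\inf I_0+n\delta$. For large $n$, Lemma 6.3 gives

$$|I_{n+1}|\ge\int_{I_n}b'\ge(1-Ce^{-\kappa n})\,|I_n| .$$

The lengths $|I_n|$ are thus bounded away from $0$. This contradicts the shrinking of the gaps.

(ii) By Lemma 4.3(ii), the closed set $\mathcal A_p$ misses the dense set $\Sigma$. By Lemma 4.3(iii), it contains $b(s)$ for all large $s$. The image of an interval under a strictly increasing function has measure at least the integral of the derivative. So $\mathcal A_p$ has infinite measure, by Lemma 6.3.

(iii) The open set $\mathcal C$ is dense, so $\partial\mathcal C=\mathcal A$. The rest follows from (ii) and Fubini's theorem. ∎

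By (6.4), the effect of the floor on $m$ decays exponentially with the distance from it. Its effect on the shape of the action region is present at every distance.

### 6.3 Smooth mean-reverting prices

The floor can be replaced by a strong restoring drift. Let $\zeta$ be smooth and nonincreasing, with $\zeta=1$ on $]-\infty,-1]$ and $\zeta=0$ on $[0,\infty[$.

**Proposition 6.4.** *Let $\mu_0<0$, $\sigma\equiv\sigma_0$ and $c\notin\mathcal E$. For all large $n$, conclusions (i)–(iii) of Theorem 6.1 hold on the line for the mean-reverting drift $\mu_n(s)=\mu_0+n\zeta(ns)$.*

*Proof.* It is enough to exclude the band case. Fix $s\ge0$ and let $Z_t=s+\mu_0t+\sigma_0W_t$. Let $S=Z+K$ be its reflection at $0$, so that $K_t=\sup_{r\le t}Z_r^-$. Let $S^n=Z+K^n$ be the diffusion with drift $\mu_n$.

The process $K^n$ is nondecreasing. It grows only when $S^n<0$, and it grows at rate $n$ when $S^n\le-1/n$. Hence

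$$0\le S_t-S_t^n\le\sup_{r\le t}(S_r^n)^-\le\frac1n+\sup_{r_1\le r_2\le t}\big(Z_{r_1}-Z_{r_2}-n(r_2-r_1)\big).$$

By dominated convergence, $S^n\to S$ in $L^2(e^{-\rho t}dt\otimes d\mathbb P)$. The two problems have the same controls, so Minkowski's inequality gives $|\sqrt{V_n}-\sqrt V|\le\|S^n-S\|_{L^2}$, uniformly in $p$. Therefore $V_n\to V$ and $u_n\to u$ pointwise on $[0,\infty[\,\times\mathbb R$.

Fix $p$. Choose waiting levels $y_1<y_2$ of the model with a floor, and a point $y$ with $[y-1,y+1]\subset\,]y_1,y_2[$. Take $y$ so large that the right-hand side of (4.1) exceeds $\|V\|_\infty+1$. The constant in (4.1) does not depend on $n$ here, since $\mu_n=\mu_0$ on $[0,\infty[$.

For large $n$ we have $u_n(y_1,p)>0$ and $u_n(y_2,p)>0$. In the band case, $u_n(\cdot,p)$ would be positive on $[y_1,y_2]$, and (4.1) would give $V_n(y,p)>V(y,p)+1$. This is impossible for large $n$. ∎

For each fixed drift $\mu_n$, Theorem 5.1 and Proposition 5.2 give a band once the cost is small enough. The restriction to small costs in Theorem 5.1 therefore cannot be removed, even for constant volatility and a monotone drift.

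## 7 Conclusions

For uniformly elliptic wholesale prices with $C_b^\infty$ coefficients, the band structure is a global property: a single level with two best prices destroys it everywhere. On the line, the band is exactly optimal for small costs under (5.2), and in particular whenever the volatility is constant. With a floor it is never optimal. Under (6.1) and for all but countably many costs, its failure produces a free boundary of infinite area.

Two questions remain open. First, we do not know whether (5.2) is necessary when the volatility varies. Second, unbounded drifts, including the Ornstein–Uhlenbeck process, are not covered. Drifts which are linear on an arbitrarily large bounded interval are covered, but the propagation of waiting levels shows that the behaviour of the drift at infinity cannot be ignored.
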